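# Optimal rates for estimating integrated squared derivatives of a normal mixture from a contaminated sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately an integrated squared density derivative can be estimated when the density is a location mixture of normals with known variance $\tau^2$ and the data carry normal errors with known variance $\sigma^2$. Over all mixing distributions, the deconvolving kernel estimator of Delaigle and Gijbels is rate optimal once it is given the sinc kernel and a suitable bandwidth. The rate is $n^{-1/2}$ if and only if $\sigma<\tau$. For $\sigma>\tau$ and sub-Gaussian mixing distributions we find the exact order of the minimax risk, including its logarithmic factor. It is smaller by a power of $n$, and its exponent is an explicit ratio of logarithms. A Hermite series estimator attains this order. No kernel estimator with a non-random bandwidth does so if the Fourier transform of its kernel is bounded by one. For $\sigma>\tau$ and mixing distributions on a bounded interval, the rate is slower than $n^{-1/2}$ by a factor $\exp\{(c+o(1))\ln n/\ln\ln n\}$, and we compute $c$.

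*Key words and phrases:* deconvolution, Hermite functions, integrated squared derivatives, minimax lower bound, noise-to-signal ratio, normal mixture.

## 1 Introduction

Plug-in rules for choosing a bandwidth need an estimate of $\theta_r=\int\{f_X^{(r)}\}^2$, where $f_X$ is the unknown density. For direct observations this problem was studied by Hall and Marron (1987), Bickel and Ritov (1988) and Jones and Sheather (1991). Delaigle and Gijbels (2001) treated observations with measurement error, by inserting a deconvolving kernel estimator of $f_X$ into the functional. For normal errors their rates are logarithmic. Their simulations include a normal density and a mixture of two normal densities, both with an error variance equal to one quarter of the variance of $X$. The first case turned out well and the second poorly. They suggested that a local bandwidth would help with the mixture.

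In this paper we ask how far their results can be improved for such densities. Let $f_X$ be a location mixture of normal densities with variance $\tau^2$, let the error be normal with variance $\sigma^2$, and put $v=\tau^2+\sigma^2$.

The closest earlier result is due to Butucea (2007), who treats $r=0$. Over densities whose characteristic function satisfies $\int|\varphi_X(t)|^2e^{\tau^2t^2}dt\le C$, she obtains the rate $n^{-1/2}$ for $\sigma<\tau$ and the upper bound $n^{-\tau^2/v+o(1)}$ for $\sigma\ge\tau$. Her lower bounds do not cover the latter case. Schluttenhofer and Johannes (2020) give upper and lower bounds on the circle, where tails play no role. For estimation of a normal mixture density from contaminated data, Kim and Sen (2026) obtain bounds on the squared $L_2$ risk with leading factor $n^{-\tau^2/v}$.

We first find the exact order of the minimax risk when the mixing distribution is arbitrary, and the exact constant when in addition $\sigma=\tau$. Our main result is that, for $\sigma>\tau$, the exponent $\tau^2/v$ is no longer optimal if the mixing distribution has sub-Gaussian tails. The minimax root mean squared error is then of exact order
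$$
n^{-\gamma}(\ln n)^{r-\gamma/2},
$$
where $\gamma$ is given by (3.1) and takes every value strictly between $\tau^2/v$ and $1/2$ as the tail parameter varies. The usual kernel estimators cannot achieve this gain. We also show that for $\sigma>\tau$ the rate $n^{-1/2}$ is out of reach even if the mixing distribution lives on a known bounded interval.

Several of our tools come from earlier work. Carrasco and Florens (2011) deconvolve by diagonalizing the convolution operator between weighted $L_2$ spaces. Perturbations of a normal mixing density by rescaled Hermite functions appear in the lower bounds of Kim (2014) and Polyanskiy and Wu (2021). For bounded supports we use unbiased Hermite estimators of moments and moment matching, as in Cai and Low (2011) and Wu and Yang (2020). That a support constraint can improve logarithmic deconvolution rates was shown by Meister (2007). Here we use a Hermite system adapted both to the tail constraint and to the sampling noise, and we determine the precise size of the functional along this system.

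Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 evaluates them for the designs of Delaigle and Gijbels (2001). All proofs are in the Appendix.

## 2 The model and the estimators

Write $N_s$ for the centred normal density with variance $s$ and also for the corresponding distribution, with $N_0=\delta_0$. For a finite measure or integrable function $\mu$, let $\varphi_\mu(t)=\int e^{itu}\mu(du)$.

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+Z$, where $Z\sim N_{\sigma^2}$ is independent of $X$ and
$$
f_X=G*N_{\tau^2}.
$$
The constants $\sigma,\tau>0$ are known and the mixing distribution $G$ is unknown. Thus $f_Y=G*N_v$. A normal mixture whose component variances are all at least $\tau^2$ has this form. For a fixed integer $r\ge0$ we estimate
$$
\theta_r=\int\{f_X^{(r)}(x)\}^2dx=\frac1{2\pi}\int t^{2r}e^{-\tau^2t^2}|\varphi_G(t)|^2dt. \tag{2.1}
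$$

**Definition 1.** *Let $\kappa>0$, $L>1$ and $M>0$. We denote by*

*(i) $\mathcal A$ the class of all distributions $G$ on $\mathbb R$;*

*(ii) $\mathcal S(\kappa,L)$ the class of $G$ such that $\int e^{\lambda u}G(du)\le Le^{\kappa\lambda^2/2}$ for all real $\lambda$;*

*(iii) $\mathcal B(M)$ the class of $G$ supported in $[-M,M]$.*

The minimax risk over a class $\mathcal G$ is
$$
R_n(\mathcal G)=\inf_{\check\theta}\sup_{G\in\mathcal G}\{\mathrm E_G(\check\theta-\theta_r)^2\}^{1/2},
$$
where the infimum is over all estimators. Constants $c$, $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $r,\sigma,\tau$ and the parameters of the class. Statements involving $n$ are for large $n$.

Let $\widehat\varphi_Y$ be the empirical characteristic function. By Parseval's identity, the estimator of Delaigle and Gijbels (2001) with kernel $K$ and bandwidth $h$ is
$$
\widehat\theta_r=\frac1{2\pi}\int t^{2r}|\varphi_K(ht)|^2e^{\sigma^2t^2}|\widehat\varphi_Y(t)|^2dt. \tag{2.2}
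$$
We allow any real $K\in L_2$ with $\varphi_K$ compactly supported. This includes the sinc kernel, for which $\varphi_K=1_{[-1,1]}$.

Our second estimator is designed for $\mathcal S(\kappa,L)$. Define $q\in(0,1)$ by
$$
q+q^{-1}=2(1+v/\kappa), \tag{2.3}
$$
and put
$$
w=\frac{\kappa(1-q^2)}2,\qquad \ell=\{w(1+q^2)\}^{1/2},\qquad b=\Big(\frac{1+q}{w+v}\Big)^{1/2},\qquad \rho(s)=\frac{w-q^2s}{w+s}\quad(s\ge0). \tag{2.4}
$$
Let $H_k$ be the normalized Hermite polynomials, defined by $e^{zx-z^2/2}=\sum_kH_k(x)z^k/\sqrt{k!}$. For $0\le s\le v$ we have $\rho(s)>0$ by Lemma A.1, and we set
$$
\begin{aligned}
e_{k,s}(x)&=\rho(s)^{k/2}H_k\Big(\frac{\ell x}{(w+s)\rho(s)^{1/2}}\Big)N_{w+s}(x),\\
\psi_k(y)&=(1+q)^{1/2}q^{-k/2}H_k(by)\exp\Big\{-\frac{qy^2}{2(w+v)}\Big\}.
\end{aligned}
$$
With $m=\lceil\ln(n\sqrt{\ln n})/\ln(1/q)\rceil$, the estimator is
$$
\widetilde\theta_r=\int\{\widetilde f_X^{(r)}(x)\}^2dx,\qquad
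\widetilde f_X=\sum_{k=0}^m\widehat g_k\,e_{k,\tau^2},\qquad
\widehat g_k=\frac1n\sum_{i=1}^n\psi_k(Y_i). \tag{2.5}
$$
Like (2.2), it keeps the diagonal terms and is never negative.

## 3 Minimax Mean Squared Error

### 3.1 Arbitrary mixing distributions

Without information on $G$, the rate of a well-tuned kernel estimator cannot be improved.

**Theorem 1.** *The minimax risk over $\mathcal A$ satisfies:*

*(i) if $\sigma<\tau$, then $R_n(\mathcal A)\asymp n^{-1/2}$;*

*(ii) if $\sigma=\tau$, then*
$$
R_n(\mathcal A)^2=\frac{4+o(1)}{\pi(4r+1)\sqrt{2\pi v}}\;\frac1n\Big(\frac{\ln n}v\Big)^{2r+1/2};
$$

*(iii) if $\sigma>\tau$, then $R_n(\mathcal A)\asymp n^{-\tau^2/v}(\ln n)^{r-1/2}$.*

*The estimator (2.2) with the sinc kernel and $h=(v/\ln n)^{1/2}$ attains these rates and the constant in (ii).*

For kernel estimators, the rate in (iii) is already forced by two fixed densities.

**Proposition 1.** *Let $\sigma>\tau$ and let $G_1$ be a fixed distribution with a density. Take any non-random kernels $K_n$ with $|\varphi_{K_n}|\le1$ and any non-random bandwidths $h_n$. Then the estimator (2.2), with or without its diagonal terms, satisfies*
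$$
\max_{G\in\{\delta_0,G_1\}}\{\mathrm E_G(\widehat\theta_r-\theta_r)^2\}^{1/2}\gtrsim n^{-\tau^2/v}(\ln n)^{r-1/2}.
$$

The condition $|\varphi_K|\le1$ holds for the sinc kernel and for every kernel that is a probability density. If $G_1$ is uniform on a short interval around zero, then $\delta_0$ and $G_1$ belong to both $\mathcal S(\kappa,L)$ and $\mathcal B(M)$. So these estimators gain nothing in rate from light tails.

### 3.2 Mixing distributions with light tails

For $\sigma>\tau$, and with $q$ and $w$ as in (2.3) and (2.4), define
$$
\gamma=\gamma(\kappa)=\frac{\ln\{(w+2\tau^2)/(w-2q^2\tau^2)\}}{2\ln(1/q)}. \tag{3.1}
$$

**Theorem 2.** *Let $\kappa>0$, $L>1$ and $\mathcal S=\mathcal S(\kappa,L)$.*

*(i) If $\sigma<\tau$, then $R_n(\mathcal S)\asymp n^{-1/2}$.*

*(ii) If $\sigma=\tau$, then $R_n(\mathcal S)\asymp n^{-1/2}(\ln n)^{r+1/4}$.*

*(iii) If $\sigma>\tau$, then*
$$
R_n(\mathcal S)\asymp n^{-\gamma}(\ln n)^{r-\gamma/2},
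$$
*and the estimator (2.5) attains this rate. Moreover $\tau^2/v<\gamma(\kappa)<1/2$. The function $\gamma$ is non-increasing, and it tends to $1/2$ as $\kappa\to0$ and to $\tau^2/v$ as $\kappa\to\infty$.*

Tails of normal type are the boundary between the two extreme exponents.

**Corollary 1.** *Let $\sigma>\tau$ and $L>1$, and let $\mathcal T_p$ be the class of $G$ with $\int\exp(|u|^p)G(du)\le L$. Then $R_n(\mathcal T_p)=n^{-\tau^2/v+o(1)}$ if $0<p<2$, and $R_n(\mathcal T_p)=n^{-1/2+o(1)}$ if $p>2$.*

For a bounded support we can identify the loss relative to $n^{-1/2}$. It exceeds every power of $\ln n$.

**Theorem 3.** *If $\sigma>\tau$, then for every $M>0$,*
$$
R_n(\mathcal B(M))=n^{-1/2}\exp\Big[\Big\{\frac12\ln\frac{\sigma^2+\tau^2}{2\tau^2}+o(1)\Big\}\frac{\ln n}{\ln\ln n}\Big].
$$

### 3.3 Choice of the tail parameter

The estimator (2.5) depends on $\kappa$, and we now write it as $\widetilde\theta_r(\kappa)$. The method of Lepski (1990) selects $\kappa$ from the data at a cost that is at most logarithmic. Fix $0<\kappa_-<\kappa_+$ and put $\delta(\kappa)=n^{-\gamma(\kappa)}(\ln n)^{r+2}$.

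**Step 1.** Compute $\widetilde\theta_r(\kappa)$ at $\lceil\ln n\rceil$ equally spaced points of $[\kappa_-,\kappa_+]$, endpoints included.

**Step 2.** Let $\widehat\kappa$ be the smallest grid point such that $|\widetilde\theta_r(\widehat\kappa)-\widetilde\theta_r(\kappa')|\le2\delta(\kappa')$ for all grid points $\kappa'\ge\widehat\kappa$.

**Step 3.** Return the smaller of $\widetilde\theta_r(\widehat\kappa)$ and $\int\{N_{\tau^2}^{(r)}\}^2$.

**Proposition 2.** *Let $\sigma>\tau$. For every $L>1$ and $\kappa\in[\kappa_-,\kappa_+]$, the root mean squared error of this estimator is $O\{n^{-\gamma(\kappa)}(\ln n)^{r+2}\}$, uniformly over $\mathcal S(\kappa,L)$.*

## 4 Examples

Delaigle and Gijbels (2001) fix $\sigma^2/\mathrm{var}(X)=1/4$, and they caution that this ratio does not measure difficulty across densities. For normal mixtures with normal errors, our results show that the ratio which decides whether the rate $n^{-1/2}$ is attainable is $\sigma^2/\tau^2$.

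For their standard normal density we may take $\tau^2=1$, while $\sigma^2=1/4$. This design lies in the region where the rate $n^{-1/2}$ holds uniformly over all mixing distributions.

Their mixture $0.5\,\mathrm N(-3;1)+0.5\,\mathrm N(2;1)$ has $\tau^2=1$ and variance $29/4$, so that $\sigma^2=29/16$. This design lies on the other side of the threshold. For these values of $\sigma$ and $\tau$, the kernel estimators of Proposition 1 have worst-case exponent at most $\tau^2/v=16/45$. Formula (3.1) gives the following exponents.

| $\kappa$ | $\to0$ | $1/4$ | $1$ | $25/4$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\gamma(\kappa)$ | 0.500 | 0.448 | 0.422 | 0.380 | 0.356 |

The mixing distribution of this example lies in $\mathcal B(3)$. Over that class the minimax rate is $n^{-1/2}(45/32)^{(1/2+o(1))\ln n/\ln\ln n}$. These are asymptotic statements about classes of densities, and we make no claim about the sample sizes used in their simulations.

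## A Appendix

For finite signed measures $\mu$ and $\nu$ put
$$
\langle\mu,\nu\rangle=\frac1{2\pi}\int t^{2r}e^{-\tau^2t^2}\varphi_\mu(t)\overline{\varphi_\nu(t)}\,dt=\iint\Lambda(u-u')\,\mu(du)\,\nu(du'),
$$
where $\Lambda=(-1)^rN_{2\tau^2}^{(2r)}$. With $\|\mu\|^2=\langle\mu,\mu\rangle$ we have $\theta_r=\|G\|^2$. We also write
$$
T=(\ln n/v)^{1/2},\qquad \rho_1=\rho(\tau^2),\qquad \rho_2=\rho(2\tau^2),\qquad e_k=e_{k,0}.
$$
The Hermite functions $\eta_k(x)=H_k(x)e^{-x^2/4}$ satisfy $\int\eta_j\eta_k=\sqrt{2\pi}\,1_{\{j=k\}}$. By the *generating function* of a sequence $(F_k)$ we mean $\sum_kF_kz^k/\sqrt{k!}$. Whenever we integrate a generating function, it has a Gaussian bound locally uniformly in $z$, so its coefficients may be integrated term by term.

### A.1 Preliminary results

**Lemma A.1.** *We have*
$$
w+v=(1-q)(\kappa+v),\quad \frac{\ell^2}{w+v}=q(1+q),\quad \frac v{w+v}=\frac{1-q}{1+q^2},\quad \rho(s)=\frac{\ell^2}{w+s}-q^2. \tag{A.1}
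$$
*If $\sigma=\tau$, then $\rho_2=q$. If $\sigma>\tau$, then $\rho_2=q^{2\gamma}$ and*
$$
q<\rho_2<\rho_1<1,\qquad \rho_1^2<\rho_2,\qquad \rho_2<q^{2\tau^2/v}. \tag{A.2}
$$

*Proof.* By (2.3), $v=\kappa(1-q)^2/(2q)$. Hence $\kappa+v=\kappa(1+q^2)/(2q)$ and $w+v=\kappa(1-q)(1+q^2)/(2q)$, and (A.1) follows. So $\rho$ is strictly decreasing, with $\rho(0)=1$ and $\rho(v)=q$. On $[0,v]$,
$$
(\ln\rho)''(s)=(w+s)^{-2}\{1-q^4/\rho(s)^2\}>0 .
$$
If $\sigma=\tau$, then $2\tau^2=v$. If $\sigma>\tau$, then $2\tau^2<v$, and (A.2) follows from monotonicity and the strict convexity of $\ln\rho$. The equality $\rho_2=q^{2\gamma}$ restates (3.1). □

**Lemma A.2.** *Let $F(z,\cdot)$ be the generating function of functions $F_k$, entire in $z$. Let $|\cdot|_*$ be an $L_p$ norm, $1\le p\le\infty$, with respect to some measure. Suppose that for $z=z_1+iz_2$,*
$$
|F(z,\cdot)|_*\lesssim(1+|z|)^d\exp\{(A_1z_1^2+A_2z_2^2)/2\},\qquad A=\max(A_1,A_2)>0 .
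$$
*Then $|F_k|_*\lesssim(k+1)^{d/2+1/4}A^{k/2}$. If $A_1\ne A_2$, then $|F_k|_*\lesssim(k+1)^{d/2-1/4}A^{k/2}$.*

*Proof.* Let $k\ge1$. Cauchy's formula on the circle $|z|^2=k/A$ and Minkowski's inequality give
$$
|F_k|_*\lesssim\sqrt{k!}\,(eA/k)^{k/2}k^{d/2}\int_0^{2\pi}\exp\Big\{-\frac{k|A_1-A_2|}{2A}\sin^2\omega\Big\}d\omega .
$$
By Stirling's formula, $\sqrt{k!}\,(e/k)^{k/2}\asymp k^{1/4}$. The integral is bounded, and it is $O(k^{-1/2})$ if $A_1\neq A_2$. □

**Lemma A.3.** *We have $e_k*N_s=e_{k,s}$ for $0\le s\le v$. With positive constants $c_1,c_2,c_3$ not depending on $k$,*
$$
\begin{aligned}
e_k(u)&=c_1\,\eta_k(\ell u/w)\,N_\kappa(u),\\
e_{k,v}(y)&=c_2\,q^{k/2}\eta_k(by)\,N_{\kappa+v}(y)^{1/2},\\
\psi_k(y)&=c_3\,q^{-k/2}\eta_k(by)\,N_{\kappa+v}(y)^{-1/2}.
\end{aligned} \tag{A.3}
$$
*Moreover $\psi_k*N_v=e_k^*$, where*
$$
e_k^*(u)=(1+q^2)^{1/2}H_k(\ell u/w)e^{-q^2u^2/(2w)}=(1+q^2)^{1/2}\eta_k(\ell u/w)e^{u^2/(2\kappa)}. \tag{A.4}
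$$

*Proof.* By the last identity in (A.1), the generating function of $e_{k,s}(x)$ is
$$
\exp\Big\{\frac{\ell zx}{w+s}-\frac{\rho(s)z^2}2\Big\}N_{w+s}(x)=e^{q^2z^2/2}N_{w+s}(x-\ell z). \tag{A.5}
$$
The right-hand side is the convolution of $N_s$ with the same expression at $s=0$. This proves the first claim.

The formulas (A.3) and the second equality in (A.4) follow from $b=\ell/\{(w+v)\sqrt q\}$ and
$$
\frac{\ell^2}{4w^2}=\frac1{2w}-\frac1{2\kappa}=\frac{q^2}{2w}+\frac1{2\kappa},\qquad
\frac{b^2}4=\frac1{2(w+v)}-\frac1{4(\kappa+v)}=\frac q{2(w+v)}+\frac1{4(\kappa+v)} .
$$

The generating function of $\psi_k(y)$ is
$$
(1+q)^{1/2}\exp\Big\{-\frac{z^2}{2q}+\lambda y-\frac{ay^2}2\Big\},\qquad \lambda=\frac{\ell z}{q(w+v)},\quad a=\frac q{w+v}. \tag{A.6}
$$
The convolution of $e^{\lambda y-ay^2/2}$ with $N_v$, evaluated at $u$, equals
$$
(1+av)^{-1/2}\exp\Big\{\frac{\lambda u-au^2/2+\lambda^2v/2}{1+av}\Big\}.
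$$
By (A.1), $1+av=(1+q)/(1+q^2)=w/\{q(w+v)\}$ and $\lambda^2v/(1+av)=(1-q)z^2/q$. Therefore $\psi_k*N_v$ has generating function
$$
(1+q^2)^{1/2}\exp\Big\{-\frac{z^2}2+\frac{\ell zu}w-\frac{q^2u^2}{2w}\Big\}, \tag{A.7}
$$
which is that of $e_k^*$. □

**Lemma A.4.** *Let $\sigma>\tau$ and $G\in\mathcal S(\kappa,L)$, and put $g_k=\mathrm E_G\psi_k(Y)$. Uniformly in $G$, $k$ and finite real sequences $(\beta_k)$:*

*(a) $\mathrm E_G\{\sum_k\beta_k\psi_k(Y)\}^2\lesssim\sum_k\beta_k^2q^{-k}$ and $\sup_y|\psi_k(y)|\lesssim q^{-k}$;*

*(b) $|g_k|\lesssim(k+1)^{1/4}$;*

*(c) $|\langle G,e_k\rangle|\lesssim(k+1)^{r-1/4}\rho_2^{k/2}$ and $\|e_k\|\lesssim(k+1)^{r/2}\rho_1^{k/2}$;*

*(d) $G=\sum_kg_ke_k$, with convergence in the norm $\|\cdot\|$.*

*Proof.* For $a\ge0$ and real $\lambda$,
$$
\int e^{\lambda u-au^2/2}G(du)\le L\exp\Big\{\frac{\lambda^2}{2(a+1/\kappa)}\Big\}. \tag{A.8}
$$
To see this, use $-u^2/2\le-u_0u+u_0^2/2$ with $u_0=\lambda/(a+1/\kappa)$, and then Definition 1(ii).

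(a) Taking $a=1/v$ and $\lambda=y/v$ in (A.8) gives $f_Y\lesssim N_{\kappa+v}$. The first bound now follows from (A.3) and the orthogonality of the $\eta_k$. The supremum over $y$ of the modulus of (A.6) is $(1+q)^{1/2}\exp\{z_1^2/(2q^2)+z_2^2/(2q)\}$. Lemma A.2 gives the second bound.

(b) Apply (A.8) with $a=q^2/w$ and $\lambda=\ell z_1/w$, noting that $a+1/\kappa=\ell^2/(2w^2)$. This shows that the $L_1(G)$ norm of (A.7) is $O(e^{|z|^2/2})$. By Lemma A.2,
$$
\int|e_k^*|\,dG\lesssim(k+1)^{1/4}. \tag{A.9}
$$
By Lemma A.3, $g_k=\int e_k^*\,dG$.

(c) By (A.5), the generating function of $\varphi_{e_k}(t)$ is $F(z,t)=\exp(q^2z^2/2+i\ell zt-wt^2/2)$. Completing the square in $t$ and using (A.1), we get
$$
\begin{aligned}
\int t^{2r}e^{-\tau^2t^2}|F(z,t)|\,dt&\lesssim(1+|z|)^{2r}\exp\{(q^2z_1^2+\rho_2z_2^2)/2\},\\
\Big\{\int t^{2r}e^{-\tau^2t^2}|F(z,t)|^2dt\Big\}^{1/2}&\lesssim(1+|z|)^{r}\exp\{(q^2z_1^2+\rho_1z_2^2)/2\}.
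\end{aligned}
$$
Since $\rho_1,\rho_2>q^2$ and $|\varphi_G|\le1$, both claims follow from Lemma A.2.

(d) Fix $t$ and expand the Schwartz function $u\mapsto e^{itu-u^2/(2\kappa)}$ in the system $\eta_k(\ell u/w)$. Its coefficients are $(1+q^2)^{1/2}\varphi_{e_k}(t)$. The Hermite expansion of a Schwartz function converges pointwise, and its coefficients decrease faster than any power of $k$ (Reed and Simon, 1980, Appendix to Section V.3). Hence $e^{itu}=\sum_k\varphi_{e_k}(t)e_k^*(u)$.

By (A.9) we may integrate this series against $G$, which gives $\varphi_G(t)=\sum_kg_k\varphi_{e_k}(t)$. By (b) and (c), $\sum_k|g_k|\,\|e_k\|<\infty$, so the series also converges in norm. □

The last two lemmas serve the lower bounds. The first is Le Cam's two-point argument.

**Lemma A.5.** *Let $\mathcal G$ be a convex class of distributions containing $G_0+\Delta$ and $G_0-\Delta$, and put $\chi^2=\int(\Delta*N_v)^2/(G_0*N_v)$. Then*
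$$
R_n(\mathcal G)\ge|\langle G_0,\Delta\rangle|\,\{8(1+n\chi^2)\}^{-1/2}.
$$

*Proof.* Let $s=\{8(1+n\chi^2)\}^{-1/2}$ and $f_\pm=(G_0\pm s\Delta)*N_v$. Then
$$
\int(f_+^{1/2}-f_-^{1/2})^2\le\int\frac{(f_+-f_-)^2}{f_++f_-}=2s^2\chi^2\le\frac1{4n}.
$$
So the two laws of the sample are at total variation distance at most $1/2$. The two values of $\theta_r$ differ by $4s|\langle G_0,\Delta\rangle|$. Under one of the two laws, any estimator errs by at least half of this amount with probability at least $1/4$. □

**Lemma A.6.** *Let $\sigma\ge\tau$ and fix $\varepsilon\in(0,1/2]$, on which constants may depend. Put $G_0=(1-\varepsilon)\delta_0+\varepsilon N_\kappa$ and $\bar e_k=e_k-(\int e_k)N_\kappa$. Then:*

*(a) for a finite sum $\Delta=\sum_k\beta_k\bar e_k$, we have $\chi^2\lesssim\sum_k\beta_k^2q^k$;*

*(b) $\langle G_0,\bar e_{2j}\rangle=\{c_0+o(1)\}(-1)^jj^{r-1/4}\rho_2^{\,j}$ as $j\to\infty$, with $c_0\ne0$;*

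*(c) $|\bar e_k|\lesssim(k+1)^{1/4}N_\kappa$ for all $k$, and $|\sqrt k\,\bar e_{k-1}-\sqrt{k+1}\,\bar e_{k+1}|\lesssim k^{1/4}N_\kappa$ for odd $k$.*

*Proof.* (a) We have $G_0*N_v\ge\varepsilon N_{\kappa+v}$. The integral $\int(\Delta*N_v)^2/N_{\kappa+v}$ is the variance of $\sum_k\beta_ke_{k,v}/N_{\kappa+v}$ under $N_{\kappa+v}$. Bound it by the second moment and use (A.3).

(b) Put $a_j=\sqrt{(2j)!}/(2^jj!)$, so that $a_j\le1$ and $a_j(\pi j)^{1/4}\to1$. By (A.5), the generating function of $\int e_k$ is $e^{q^2z^2/2}$. Thus $\int e_{2j}=a_jq^{2j}$ and $\int e_{2j+1}=0$.

For $s\ge0$, the generating function of $\langle N_s,e_k\rangle$ is
$$
(-1)^re^{q^2z^2/2}N^{(2r)}_{w+2\tau^2+s}(\ell z)=\Big(\sum_{i=0}^rp_{i,s}z^{2i}\Big)\exp\{-\rho(2\tau^2+s)z^2/2\},
$$
with $p_{r,s}\ne0$. Hence, for $j\ge r$,
$$
\langle N_s,e_{2j}\rangle=a_j\sum_{i=0}^rp_{i,s}\,2^i\frac{j!}{(j-i)!}\{-\rho(2\tau^2+s)\}^{j-i}.
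$$
For $s=0$ the term $i=r$ dominates and has the asserted form. The contribution of $s=\kappa$ and that of $\int e_{2j}$ are exponentially smaller, because $-q^2<\rho(2\tau^2+\kappa)<\rho_2$ and $q^2<\rho_2$.

(c) The generating function of $\eta_k(x)$ has modulus at most $e^{|z|^2/2}$, so $\sup|\eta_k|\lesssim(k+1)^{1/4}$ by Lemma A.2. Together with (A.3) and $|\int e_k|\le q^k$, this gives the first bound.

Since $2\eta_k'=\sqrt k\,\eta_{k-1}-\sqrt{k+1}\,\eta_{k+1}$, the second bound follows if $\sup|\eta_k'|\lesssim k^{1/4}$ for odd $k$. We have $\eta_k''+Q\eta_k=0$, where $Q(x)=k+\frac12-x^2/4$. By symmetry it suffices to consider $x\ge0$.

The function $\eta_k'^2+Q\eta_k^2$ has derivative $-x\eta_k^2/2\le0$, and $\eta_k(0)=0$. So $|\eta_k'(x)|\le|\eta_k'(0)|$ wherever $Q(x)\ge0$. On the half-line where $Q<0$, the product $\eta_k\eta_k'$ is increasing and tends to zero, so it is non-positive. There $(\eta_k'^2)'=-2Q\eta_k\eta_k'\le0$. Therefore
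$$
\sup|\eta_k'|=|\eta_k'(0)|=\sqrt k\,a_{(k-1)/2}\lesssim k^{1/4}. \qquad\square
$$

### A.2 Proofs of the main results

**Proof of Theorem 1.** *Upper bounds.* With the sinc kernel and $h=1/T$,
$$
\widehat\theta_r-\theta_r=\frac2n\sum_{i=1}^n\{\Psi(Y_i)-\mathrm E\Psi(Y)\}
+\frac1{2\pi}\int_{-T}^Tt^{2r}e^{\sigma^2t^2}|\widehat\varphi_Y-\varphi_Y|^2dt
-\frac1{2\pi}\int_{|t|>T}t^{2r}e^{-\tau^2t^2}|\varphi_G|^2dt,
$$
where
$$
\Psi(y)=\frac1{2\pi}\int_{-T}^Tt^{2r}e^{(\sigma^2-\tau^2)t^2/2}\,\overline{\varphi_G(t)}\,e^{ity}dt .
$$
We have $\mathrm E|\widehat\varphi_Y(t)-\varphi_Y(t)|^4\lesssim n^{-2}$. By Minkowski's inequality, the two integrals in the decomposition have root mean square of order at most
$$
T^{2r-1}(n^{-1}e^{\sigma^2T^2}+e^{-\tau^2T^2})=2T^{2r-1}n^{-\tau^2/v}.
$$
If $\sigma<\tau$, then $\Psi$ is uniformly bounded. If $\sigma>\tau$, then $n^{-1/2}\sup|\Psi|\lesssim T^{2r-1}n^{-\tau^2/v}$. If $\sigma=\tau$, Parseval's identity and $f_Y\le(2\pi v)^{-1/2}$ give
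$$
\mathrm E\Psi(Y)^2\le\frac{T^{4r+1}}{\pi(4r+1)\sqrt{2\pi v}}.
$$
This proves the three upper bounds.

*Lower bound in (i).* Apply Lemma A.5 with $G_0=(\delta_0+N_\kappa)/2$ and $\Delta=(\delta_0-N_\kappa)/2$, for any $\kappa>0$. Here $\chi^2\le1$, and $\langle G_0,\Delta\rangle>0$ because both Fourier transforms are positive for $t\neq0$.

*Lower bound in (iii).* Let $S=T^2$, $G_0=(\delta_0+N_S)/2$ and
$$
\Delta(u)=\tfrac14N_S(u)(\cos Tu-e^{-ST^2/2}).
$$
Then $G_0\pm\Delta$ are distributions, $\varphi_{G_0}\ge1/2$, and
$$
\varphi_\Delta(t)=\tfrac14e^{-S(t^2+T^2)/2}\{\cosh(StT)-1\}\ge0 .
$$
On $[T,T+1/T]$ this transform is bounded below by a positive constant. Hence
$$
\langle G_0,\Delta\rangle\gtrsim T^{2r-1}e^{-\tau^2T^2}=T^{2r-1}n^{-\tau^2/v}.
$$
If $U\sim N_S$ is observed with an independent $N_v$ error, its conditional law is normal with variance $Sv/(S+v)$. Therefore
$$
|\Delta*N_v|\le\tfrac12N_{S+v}\exp\Big\{-\frac{T^2Sv}{2(S+v)}\Big\}\lesssim n^{-1/2}N_{S+v}.
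$$
So $\chi^2\lesssim1/n$, and Lemma A.5 applies.

*Lower bound in (ii).* Fix $\varepsilon\in(0,1)$ and a smooth even function $\zeta\not\equiv0$ with values in $[0,1]$ and compact support in $\{0<|t|<1\}$. Let $G_0$ be $(1-\varepsilon)\delta_0$ plus $\varepsilon$ times the standard Cauchy distribution. Define $\Delta$ by
$$
\varphi_\Delta(t)=t^{2r}\zeta(t/T)e^{vt^2/2}.
$$
Two integrations by parts give $\sup_u(1+u^2)|\Delta(u)|=o(n^{1/2})$. Thus $G_s=G_0+s\Delta$ is a distribution for $|s|\le n^{-1/2}$, and $|s\Delta|\le o(1)G_0$ uniformly in such $s$.

We have $(\Delta*N_v)(y)=T^{2r+1}D(Ty)$, where $D$ is the Schwartz function with Fourier transform $t^{2r}\zeta(t)$. The density $f_0=G_0*N_v$ satisfies $f_0(y)\gtrsim(1+y^2)^{-1}$ and $f_0(0)\ge(1-\varepsilon)(2\pi v)^{-1/2}$. By dominated convergence, the Fisher information for $s$ in one observation is
$$
I(s)=\{1+o(1)\}\frac{T^{4r+1}}{2\pi f_0(0)}\int t^{4r}\zeta^2 .
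$$
Since $\tau^2=v/2$ and $\varphi_{G_s}\ge1-\varepsilon-o(1)$,
$$
\frac{d}{ds}\|G_s\|^2=2\langle G_s,\Delta\rangle\ge\{1-\varepsilon-o(1)\}\frac{T^{4r+1}}\pi\int t^{4r}\zeta .
$$
Both statements are uniform in $s$.

Give $s$ the prior density $n^{1/2}\cos^2(\pi n^{1/2}s/2)$ on $|s|\le n^{-1/2}$, whose Fisher information is $\pi^2n$. By the van Trees inequality (Gill and Levit, 1995), the Bayes mean squared error is at least
$$
\frac{\big(\mathrm E\,\frac d{ds}\|G_s\|^2\big)^2}{n\,\mathrm EI(s)+\pi^2n},
$$
where the expectations are over the prior. Let $n\to\infty$, and then let $\varepsilon\to0$ and $\zeta\to1$ almost everywhere on $(-1,1)$. This gives the stated constant. □

**Proof of Proposition 1.** With or without diagonal terms, the estimator is a non-random constant plus the $U$-statistic with kernel
$$
\frac1{2\pi}\int t^{2r}W(t)e^{\sigma^2t^2}\cos\{t(y-y')\}\,dt,
$$
where $0\le W\le1$. Let $R$ be the maximum in the statement and let $J=[T,T+1/T]$. Subtracting the biases at $\delta_0$ and $G_1$ gives
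$$
\frac1{2\pi}\int t^{2r}e^{-\tau^2t^2}(1-W)(1-|\varphi_{G_1}|^2)\,dt\le2R .
$$
The integrand is non-negative, and $\varphi_{G_1}$ tends to zero at infinity. So if $\int_JW\le1/(2T)$, then $R\gtrsim T^{2r-1}n^{-\tau^2/v}$.

Suppose instead that $\int_JW>1/(2T)$, and take $G=\delta_0$. By Hoeffding's decomposition,
$$
R^2\ge\frac4n\,\mathrm{var}\Big\{\frac1{2\pi}\int t^{2r}W(t)e^{(\sigma^2-\tau^2)t^2/2}\cos(tY)\,dt\Big\}.
$$
The covariance of $\cos tY$ and $\cos t'Y$ is $e^{-v(t^2+t'^2)/2}\{\cosh(vtt')-1\}$. It is non-negative everywhere and at least $1/4$ on $J\times J$. Hence
$$
R\gtrsim n^{-1/2}T^{2r-1}e^{(\sigma^2-\tau^2)T^2/2}=T^{2r-1}n^{-\tau^2/v}. \qquad\square
$$

**Proof of Theorem 2.** The upper bounds in (i) and (ii) follow from Theorem 1. The lower bound in Theorem 1(i) used only $\delta_0$, $N_\kappa$ and their mixtures, so it also holds over $\mathcal S$.

*Upper bound in (iii).* The choice of $m$ gives
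$$
m\asymp\ln n,\qquad nq^m\asymp m^{-1/2},\qquad m^r\rho_2^{m/2}\asymp n^{-\gamma}(\ln n)^{r-\gamma/2}. \tag{A.10}
$$
Put $\widetilde G=\sum_{k\le m}\widehat g_ke_k$ and $d_k=\langle G,e_k\rangle$. By Lemma A.3, $\widetilde\theta_r=\|\widetilde G\|^2$. By Lemma A.4(d),
$$
\widetilde\theta_r-\theta_r=2\sum_{k\le m}d_k(\widehat g_k-g_k)-2\sum_{k>m}d_kg_k+\|\widetilde G-G\|^2\equiv(I)-(II)+(III). \tag{A.11}
$$
Since $\rho_2>q$, parts (a) and (c) of Lemma A.4 give
$$
\mathrm E(I)^2\lesssim\frac1n\sum_{k\le m}(k+1)^{2r-1/2}(\rho_2/q)^k\lesssim\frac{m^{2r-1/2}\rho_2^m}{nq^m}\asymp m^{2r}\rho_2^m .
$$
Parts (b) and (c) give
$$
|(II)|\lesssim\sum_{k>m}k^r\rho_2^{k/2}\lesssim m^r\rho_2^{m/2}.
$$

For the last term, part (a) gives $\mathrm E\psi_k(Y)^2\lesssim q^{-k}$ and $\mathrm E\psi_k(Y)^4\lesssim q^{-3k}$. So for $k\le m$,
$$
\mathrm E(\widehat g_k-g_k)^4\lesssim(nq^k)^{-2}+(nq^k)^{-3}\lesssim m^{3/2}q^{2(m-k)}.
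$$
Minkowski's inequality and $q<\rho_1<1$ now yield
$$
(\mathrm E\|\widetilde G-G\|^4)^{1/4}\lesssim m^{3/8}\sum_{k\le m}q^{(m-k)/2}\|e_k\|+\sum_{k>m}k^{1/4}\|e_k\|\lesssim m^{(r+1)/2}\rho_1^{m/2}.
$$
Thus $\mathrm E(III)^2\lesssim m^{2r+2}\rho_1^{2m}$, which is $o(\rho_2^m)$ because $\rho_1^2<\rho_2$. The upper bound follows from (A.10).

*Lower bound in (iii).* Take $G_0$ as in Lemma A.6, with $\varepsilon\le\min(1/2,L-1)$. If $\int\Delta=0$ and $|\Delta|\le\varepsilon N_\kappa$, then $G_0\pm\Delta$ are distributions and
$$
G_0\pm\Delta\le(1-\varepsilon)\delta_0+2\varepsilon N_\kappa. \tag{A.12}
$$
They therefore belong to $\mathcal S$. Let $k$ be the odd element of $\{m,m+1\}$ and set
$$
\Delta=c\,k^{-1/4}\big(\sqrt k\,\bar e_{k-1}-\sqrt{k+1}\,\bar e_{k+1}\big).
$$
By Lemma A.6(c), $|\Delta|\le\varepsilon N_\kappa$ for a small fixed $c>0$. By Lemma A.6(a) and (A.10), $\chi^2\lesssim k^{1/2}q^k\asymp1/n$. By Lemma A.6(b), the numbers $\langle G_0,\bar e_{k-1}\rangle$ and $\langle G_0,\bar e_{k+1}\rangle$ have opposite signs. Their contributions add, and so
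$$
|\langle G_0,\Delta\rangle|\asymp k^r\rho_2^{k/2}.
$$
Lemma A.5 and (A.10) give the lower bound.

*Lower bound in (ii).* Now $\rho_2=q$. Keep the same $G_0$, and put $j_n=\lfloor\ln n/\{8\ln(1/q)\}\rfloor$ and $\bar d_j=\langle G_0,\bar e_{2j}\rangle$. By Lemma A.6(b),
$$
V=\sum_{j=j_n}^{2j_n}\bar d_j^{\,2}q^{-2j}\asymp(\ln n)^{2r+1/2}.
$$
Take
$$
\Delta=(nV)^{-1/2}\sum_{j=j_n}^{2j_n}\bar d_j\,q^{-2j}\,\bar e_{2j}.
$$
Since $q^{-2j_n}\le n^{1/4}$, parts (b) and (c) of Lemma A.6 give $|\Delta|\le o(1)N_\kappa$. Part (a) gives $\chi^2\lesssim1/n$, and $\langle G_0,\Delta\rangle=(V/n)^{1/2}$. Lemma A.5 completes the proof of (ii).

*Properties of $\gamma$.* The inequalities $\tau^2/v<\gamma<1/2$ follow from (A.2). Monotonicity follows from the rate just proved, because $\mathcal S(\kappa,L)$ increases with $\kappa$. With $\omega=(2\tau^2/v)(1-q)/(1+q)$, formula (3.1) reads
$$
\gamma=\frac{\ln(1+\omega/q)-\ln(1-\omega q)}{2\ln(1/q)}.
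$$
As $\kappa\to0$ we have $q\to0$, and this expression tends to $1/2$. As $\kappa\to\infty$ we have $q\to1$, and it tends to $\tau^2/v$. □

**Proof of Theorem 3.** Put $a=2\tau^2$, so that $a<v$. Write $Y_i=U_i+\sqrt v\,\xi_i$, with $U_i\sim G$ and $\xi_i$ standard normal.

*Upper bound.* The Taylor coefficients of $\Lambda(u)=\sum_l\lambda_lu^l$ satisfy
$$
|\lambda_l|\lesssim(l+1)^ra^{-l/2}/\sqrt{l!},
$$
because $|H_j(0)|\le1$ for all $j$. Hence $\sum_{l>k}|\lambda_l|(2M)^l\le C_0^k/\sqrt{k!}$ for all $k\ge1$ and some $C_0\ge1$. Let $k$ be the smallest integer for which this bound is at most $n^{-1/2}$. Then $k=\{1+o(1)\}\ln n/\ln\ln n$.

Define polynomials $P_l$ by $e^{zy-sz^2/2}=\sum_lP_l(y;s)z^l/l!$. They satisfy $P_l(y;0)=y^l$ and
$$
\mathrm EP_l(y+\sqrt{s'}\,\xi_1;s)=P_l(y;s-s'),\qquad P_l(u+y;s)=\sum_{i\le l}\binom li u^iP_{l-i}(y;s).
$$
Also $\mathrm EP_l(\sqrt s\,\xi_1;s)^2=s^l\,l!$. Minkowski's inequality gives
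$$
\{\mathrm EP_l(u+\sqrt s\,\xi_1;s)^2\}^{1/2}\le s^{l/2}\sqrt{l!}\,\exp(|u|\sqrt{l/s}). \tag{A.13}
$$

Estimate $\theta_r=\mathrm E\Lambda(U_1-U_2)$ by the $U$-statistic with kernel $\sum_{l\le k}\lambda_lP_l(Y_1-Y_2;2v)$. Its mean is $\sum_{l\le k}\lambda_l\mathrm E(U_1-U_2)^l$, so its absolute bias is at most $n^{-1/2}$. By (A.13), the kernel has second moment at most $C^k=n^{o(1)}$.

The conditional expectation of the kernel given $Y_1$ is $\sum_{l\le k}\lambda_l\mathrm E\{P_l(Y_1-U_2;v)\mid Y_1\}$. By Jensen's inequality and (A.13), its second moment is at most $(v/a)^ke^{C\sqrt k}$. Hoeffding's variance formula now gives
$$
R_n(\mathcal B(M))^2\lesssim n^{-1}(v/a)^ke^{C\sqrt k}.
$$

*Lower bound.* Put $B_k=(M/k)^{2k}v^{-k}k!$, and let $k$ now be the largest even integer with $nB_k\ge1$. Again $k=\{1+o(1)\}\ln n/\ln\ln n$. With $u_i=M(2i-k)/k$, define
$$
G_0=\frac12\delta_0+\frac1{2^{k+1}}\sum_{i=0}^k\binom ki\delta_{u_i},\qquad
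\Delta=\frac{(-1)^{k/2}}{2^{k+1}}\sum_{i=0}^k(-1)^i\binom ki\delta_{u_i}.
$$
Then $G_0\pm\Delta\in\mathcal B(M)$, $\varphi_{G_0}\ge1/2$ and $\varphi_\Delta(t)=\frac12\sin^k(Mt/k)\ge0$.

On the interval $[\sqrt{k/a},\sqrt{k/a}+1]$ we have $\sin^k(Mt/k)\gtrsim(Mt/k)^k$. Integrating over this interval gives
$$
\langle G_0,\Delta\rangle\ge(M/k)^k\{k/(ea)\}^{k/2}e^{-C\sqrt k}\ge B_k^{1/2}(v/a)^{k/2}e^{-C'\sqrt k}.
$$

Let $\mu_l=\int u^l\Delta(du)$. Since $\Delta$ is a multiple of a $k$th difference with step $2M/k$, we have $\mu_l=0$ for $l<k$ and $|\mu_{k+i}|\le(M/k)^kM^i(k+i)!/i!$. Use $G_0*N_v\ge N_v/2$ and expand $N_v(y-u)/N_v(y)$ in Hermite polynomials. This gives
$$
\chi^2\le2\sum_l\frac{\mu_l^2}{l!\,v^l}\le2B_k\sum_{i\ge0}\binom{k+i}i\frac{(M^2/v)^i}{i!}\le B_ke^{C\sqrt k}.
$$
The last step uses $\binom{k+i}i\le(1+k^{-1/2})^{k+i}k^{i/2}\le e^{\sqrt k}(1+\sqrt k)^i$. As $nB_k\ge1$, Lemma A.5 yields
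$$
R_n(\mathcal B(M))\ge n^{-1/2}(v/a)^{k/2}e^{-C\sqrt k}. \qquad\square
$$

**Proof of Corollary 1.** Let $p<2$. The upper bound is given by Theorem 1. For each $\kappa$, the distributions in (A.12) belong to $\mathcal T_p$ when $\varepsilon$ is small enough. So the lower bound of Theorem 2(iii) holds over $\mathcal T_p$ for every $\kappa$, and $\gamma(\kappa)\to\tau^2/v$ as $\kappa\to\infty$.

Let $p>2$. Since $\lambda u\le\kappa\lambda^2/2+u^2/(2\kappa)$, for each $\kappa$ there is an $L'$ with $\mathcal T_p\subset\mathcal S(\kappa,L')$. The upper bound follows because $\gamma(\kappa)\to1/2$ as $\kappa\to0$. The lower bound follows from Theorem 3, since $\mathcal T_p\supset\mathcal B(M)$ for small $M$. □

**Proof of Proposition 2.** The quantities in (2.3) and (2.4) are continuous in $\kappa$, and the inequalities (A.2) are strict. So the constants in Lemma A.4, and in the bounds for (A.11), can be chosen uniformly over $[\kappa_-,\kappa_+]$.

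Let $G\in\mathcal S(\kappa,L)$. Then $G\in\mathcal S(\kappa',L)$ for every grid point $\kappa'\ge\kappa$. Apply Bernstein's inequality with Lemma A.4(a), and take a union bound. With probability at least $1-1/n$,
$$
|\widehat g_k-g_k|\lesssim\Big(\frac{\ln n}{nq^k}\Big)^{1/2}+\frac{\ln n}{nq^k}\lesssim(\ln n)^{3/2}q^{(m-k)/2}
$$
for all such $\kappa'$ and all $k\le m$, where every quantity is computed at $\kappa'$. On this event, (A.11) and Lemma A.4 give
$$
|\widetilde\theta_r(\kappa')-\theta_r|\lesssim m^{r+5/4}\rho_2^{m/2}+m^{r+3}\rho_1^m=o\{\delta(\kappa')\}.
$$

Let $\kappa^*$ be the smallest grid point not less than $\kappa$. Since $\delta$ is non-decreasing, on this event $\kappa^*$ satisfies the condition in Step 2. Hence $\widehat\kappa\le\kappa^*$ and $|\widetilde\theta_r(\widehat\kappa)-\theta_r|\le3\delta(\kappa^*)$. As $\gamma$ is smooth and $\kappa^*-\kappa\lesssim1/\ln n$, we have $\delta(\kappa^*)\lesssim\delta(\kappa)$.

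By (2.1), $0\le\theta_r\le\int\{N_{\tau^2}^{(r)}\}^2$. So Step 3 does not increase the error, and the exceptional event adds only $O(1/n)$ to the mean squared error. □
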